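\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Forward Stability for Vector Embeddings: a Fourth-Root Law under the PIP Distance and Its Accuracy-Stability Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedding procedure is forward stable if nearby inputs give embeddings that are close in the Pairwise Inner Product (PIP) distance. We determine how stable such a procedure can be. We consider all randomized procedures that reduce a PIP matrix on $n$ tokens to $r$ dimensions and leave inputs of rank at most $k$ unchanged. Stability is the Lipschitz constant in $p$-th moment, for two runs that share their random seed. With $s=r+1-k$ and $n\ge r+1+p$, we show that its best value is, up to absolute constants,
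\[\min\big\{1+(p/s)^{1/4},\ \sqrt{1+k/s}\,\big\}.\]
The lower bound comes from a trade-off with accuracy, which we match by an explicit construction. If the expected PIP loss must be within a factor $a$ of the best $k$-dimensional loss, where $a$ lies between an absolute constant and $\frac12\sqrt{1+k/s}$, the best value is of order $1+(p/s)^{1/4}+\sqrt{p/s}\,/a$. Finally, for $r=k$ and every $n>k$, we find the exact infimum of the almost sure loss factors that are compatible with a finite Lipschitz constant in $p$-th moment. It is a step function of $p$, equal to $\sqrt2$ for mean-square stability.
\end{abstract}

\section{Introduction}
Vector embeddings are retrained whenever their corpus changes, and the models built on them inherit whatever changes in the vectors. It is therefore desirable that a small change in the data should move an embedding only a little. Experiments show that this cannot be taken for granted \citep{wendlandt}, and that stability tends to improve when the embedding is given more memory \citep{leszczynski}.

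\citet{yin} proposed to compare two embedding matrices $E_1,E_2$ by their PIP distance $\|E_1E_1^T-E_2E_2^T\|_F$, which ignores rotations and allows different dimensionalities; see also \citet{yinshen}. That paper analyzes the PIP loss of the truncated singular value decomposition (SVD), discusses over-parametrization, and reports experiments in which embedding algorithms are forward stable under the PIP distance. It does not bound their stability. For the truncated SVD no uniform bound exists, because its output jumps when two eigenvalues cross at the cut. To see how far the stability claim can be pushed, one has to consider all procedures, including randomized ones. For those, one also has to say how much weight is given to unlucky seeds.

In this paper we study four questions:
\begin{enumerate}
\item How small can the $p$-th moment of the error amplification of an embedding procedure be?
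\item How much does over-parametrization reduce it?
\item How much PIP loss must be accepted in return?
\item Can one procedure be optimally stable both on typical seeds and on rare ones?
\end{enumerate}
Theorem \ref{thm:main} answers the first two up to absolute constants, provided the vocabulary size exceeds the dimensionality by at least $p+1$. Under the same condition it answers the third for the range of loss factors given in the abstract. Our lower bound also shows that the answer to the fourth is in general no.

Section \ref{sec:background} discusses earlier work and a deterministic baseline. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:upper} gives the construction, and Section \ref{sec:main} combines them. Section \ref{sec:consequences} draws consequences and treats almost sure accuracy. Proofs of the technical lemmas are in the appendix.

\subsection{Definitions and Notations}
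We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$ for $1\le p<\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ are positive absolute constants. Scalar functions, such as $x_+=\max\{x,0\}$ and $\clip(x)=\min\{x_+,1\}$, act on symmetric matrices through their eigenvalues. We fix integers $1\le k\le r<n$ and put
\[s=r+1-k,\qquad h=\sqrt{(r+1)/s}=\sqrt{1+k/s}.\]
Here $n$ is the vocabulary size, $k$ the target dimensionality and $r$ the dimensionality actually used. Thus $s=1$ means no over-parametrization.

\begin{itemize}
\item Input. An input is an $n\times n$ positive semidefinite matrix $G$, that is, the PIP matrix of a full-dimensional embedding. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. The least PIP loss of a $k$-dimensional embedding relative to $G$ is
\[T=T(G)=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2}.\]

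\item Procedure. A procedure $A$ is a jointly measurable function of $G$ and a random seed. Its value $A(G)$ is positive semidefinite of rank at most $r$, so it is the PIP matrix of an $r$-dimensional embedding. We require $A(G)=G$ whenever $G$ has rank at most $k$. We assume no symmetry and no bound on running time.

\item Accuracy. $\acc(A)$ is the least $a\in[0,\infty]$ such that $\E\|A(G)-G\|\le aT(G)$ for all $G$.

\item Stability. $L_p(A)$ is the least $L\in[0,\infty]$ such that
\[\|A(G)-A(G')\|_{L^p}\le L\|G-G'\|\quad\text{for all }G,G',\]
where both runs use the same seed. With independent seeds, this inequality at $G=G'$ would force $A$ to be deterministic, which is a special case of our definition.
\end{itemize}

Comparing two inputs of rank at most $k$, and then comparing $G$ with its best rank-$k$ approximation, gives
\begin{equation}\label{eq:basic}
1\le L_1(A)\le L_p(A),\qquad \acc(A)\le1+L_1(A)\le2L_1(A).
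\end{equation}

In the notation of \citet{yin}, a symmetric signal matrix $M$ and an exponent $\alpha$ give $G=|M|^{2\alpha}$, and $f_{\alpha,k}$ truncates $G$ to rank $k$. For $\alpha=1/2$, the map $M\mapsto|M|$ is $1$-Lipschitz and fixes positive semidefinite matrices. In that case all our bounds also hold with the perturbation measured on $M$.

\section{Forward Stability and Low-Rank Approximation}\label{sec:background}
\subsection{Earlier Work}
Classical perturbation bounds control spectral truncation through an eigenvalue gap \citep{davis}, and give nothing when the gap closes. Several papers ask instead what any algorithm can achieve. The closest to ours is that of \citet{liu}, who optimize over all thresholding operators. They prove that every continuous operator onto sparse vectors has relative concavity at least one. This is a price for continuity, but it does not measure a Lipschitz constant and does not involve a seed. \citet{woodruff} prove upper and lower bounds on the total change of a near-optimal subspace along a stream of rows. \citet{sakaue} bound the average sensitivity of a low-rank approximation to the deletion of a data point. Neither measures the response to an arbitrarily small perturbation of the matrix.

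Lipschitz continuity in expectation under shared randomness was studied for graph algorithms by \citet{kumabe}. Randomness plays a similar role in the Lipschitz extension method of \citet{lee}. We know of no earlier determination of how the best stability of rank reduction depends on the moment $p$.

\subsection{A Deterministic Baseline}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $f$ is $\ell$-Lipschitz, then $\|f(X)-f(Y)\|\le\ell\|X-Y\|$ for symmetric $X,Y$. Taking the absolute value of $\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$ shows that $X\mapsto(XX^T)^{1/2}$ is $\sqrt2$-Lipschitz on rectangular matrices.
\item[(F2)] The ordered eigenvalues satisfy $\sum_i(\lambda_i(X)-\lambda_i(Y))^2\le\|X-Y\|^2$ (Hoffman--Wielandt). In particular, $T$ is $1$-Lipschitz.
\item[(F3)] If $\xi$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\Prob(\xi\le\E\xi-x)\le e^{-x^2/2\ell^2}$ for $x\ge0$, and $\|\xi-\E\xi\|_{L^p}\lesssim\ell\sqrt p$.
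\end{itemize}

The following rule is a variant of the shrinkage step of Frequent Directions \citep{ghashami}.

\begin{lemma}\label{lem:soft}
Let $\tau$ be the mean of $\lambda_{k+1},\dots,\lambda_{r+1}$. Then $A(G)=(G-\tau I)_+$ is a deterministic procedure with $\acc(A)\le h$ and $L_p(A)\le1+h$ for all $p$.
\end{lemma}
\begin{proof}
The rank is at most $r$ because $\tau\ge\lambda_{r+1}$. The squared loss is at most $(r+1)\tau^2+\sum_{i>r+1}\lambda_i^2\le h^2T^2$. Suppose $G,G'$ have thresholds $\tau\le\tau'$. Replacing $\tau$ by $\tau'$ moves $(G-\tau I)_+$ by at most $\sqrt r(\tau'-\tau)\le\sqrt{r/s}\,\|G-G'\|$, by (F2). Then replacing $G$ by $G'$ moves it by at most $\|G-G'\|$, by (F1).
\end{proof}

\section{The Lower Bound: the Cost of Breaking a Tie}\label{sec:lower}
The baseline treats equal eigenvalues alike, so it discards a whole eigenspace when that eigenspace straddles the cut. A more accurate procedure must keep most of the eigenspace and discard a small part. We show that this choice cannot be made too stably as the eigenspace moves.

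For a symmetric matrix $F$, let $\spr(F)=\lambda_{\max}(F)-\lambda_{\min}(F)$.

\begin{lemma}\label{lem:tie}
Let $m\ge2$, $1\le p\le N-m$ and $\ell\ge1$. Let $\Phi$ be a jointly measurable random map from rank-$m$ orthogonal projections of $\R^N$ to symmetric matrices with $0\preceq\Phi\preceq I$. Suppose $\|\Phi(P)-\Phi(P')\|_{L^p}\le\ell\|P-P'\|$ for all $P,P'$. If $V\in\R^{N\times m}$ is a uniformly random orthonormal frame, independent of $\Phi$, then
\[\E\spr\big(V^T\Phi(VV^T)V\big)\lesssim\ell\sqrt{m/p}.\]
\end{lemma}

The lemma is in the spirit of the concentration arguments of \citet{gromov}, and its proof uses the rotation argument of Maurey and Pisier \citep{pisier}. The main point is to rotate only one column of $V$. Turning that column into its negative restores the projection but changes the sign of an off-diagonal entry.

\begin{theorem}[trade-off inequality]\label{thm:lower}
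Let $1\le p\le n-r-1$. For every procedure $A$ and every integer $m$ with $\max\{s,2\}\le m\le r+1$,
\begin{equation}\label{eq:trade}
1\le\acc(A)\sqrt{s/m}+C\,L_p(A)\sqrt{m/p}.
\end{equation}
Consequently, if $\acc(A)\le a$ and $1\le a\le h/2$, then
\begin{equation}\label{eq:product}
a\,L_p(A)\gtrsim\sqrt{p/s}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $L_p(A)<\infty$, so $\acc(A)<\infty$ by \eqref{eq:basic}. Fix an orthogonal projection $Q$ of rank $r+1-m$ and a number $\Lambda\ge1$. The range of $Q^\perp=I-Q$ has dimension $N$ with $N-m=n-r-1\ge p$. For a rank-$m$ projection $P=VV^T$ inside that range, put
\[G=\Lambda Q+P,\qquad\Delta=G-A(G),\qquad\Phi(P)=\clip(Q^\perp\Delta Q^\perp),\qquad F=V^T\Phi(P)V.\]
The matrix $G$ has rank $r+1$, and $T(G)=\sqrt s$ because $m\ge s$. Hence $\E\|\Delta\|\le\acc(A)\sqrt s$. By (F1), Lemma \ref{lem:tie} applies with $\ell=1+L_p(A)$. For random $V$ it gives
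\begin{equation}\label{eq:spread}
\E\spr(F)\le C\,L_p(A)\sqrt{m/p}.
\end{equation}

We now bound the spread from below. First,
\[\lambda_{\min}(F)\le\|F\|/\sqrt m\le\|\Delta\|/\sqrt m.\]
Second, $A(G)$ has rank at most $r$, so it annihilates a unit vector $u$ in the range of $G$. Write $z=Pu=Q^\perp u$. Then $\Delta u=\Lambda Qu+z$, which gives $|Qu|\le\|\Delta\|/\Lambda$ and
\[|(Q^\perp\Delta Q^\perp-I)z|=|Q^\perp\Delta Qu|\le\|\Delta\|^2/\Lambda.\]
Since $|\clip(x)-1|\le|x-1|$, the same bound holds for $|(\Phi(P)-I)z|$. The vector $z$ lies in the range of $V$, and $1-\|\Delta\|^2/\Lambda^2\le|z|^2\le1$. As $F\succeq0$, it follows that
\[\lambda_{\max}(F)\ge z^T\Phi(P)z\ge\big(1-2\|\Delta\|^2/\Lambda\big)_+\ge1-\sqrt{2/\Lambda}\,\|\Delta\|.\]
Therefore $\E\spr(F)\ge1-\acc(A)\sqrt s\,(m^{-1/2}+\sqrt{2/\Lambda})$. Comparing with \eqref{eq:spread} and letting $\Lambda\to\infty$ proves \eqref{eq:trade}.

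For \eqref{eq:product}, take $m=\lceil4a^2s\rceil$. This is admissible because $4s\le4a^2s\le r+1$. The first term of \eqref{eq:trade} is then at most $1/2$, and $m\le5a^2s$.
\end{proof}

\section{The Construction: a Cascade of Random Tie-Breakers}\label{sec:upper}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0\ge1$ with the following property. For all $1\le k\le r<n$ and $K\ge1$, there is a procedure $A$ with $\acc(A)\le C_0K$ and
\[L_p(A)\lesssim H_p(K):=K+\frac{\sqrt{p/s}}{K}\qquad\text{for every }p\ge1.\]
\end{theorem}

We will subtract a random matrix $B\succeq0$ from $G$ and take the positive part. Small clusters of eigenvalues at the cut are removed deterministically. In a large cluster, the directions to remove are chosen by a Gaussian sketch, as in randomized range finding \citep{halko}. If the sketch is nearly degenerate, an alarm switches on a second copy of the construction with $K$ doubled, and so on.

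\subsection{One Level}
Fix three continuous functions, each linear on the intervals where it is not specified:
\begin{itemize}
\item $w=1$ on $[1/8,1]$ and $w=0$ outside $(1/16,2)$;
\item $\chi=1$ on $[1/2,1]$ and $\chi=0$ outside $(1/4,2)$;
\item $\zeta=0$ on $[0,1/2]$ and $\zeta=1$ on $[1,\infty)$.
\end{itemize}
The seed consists of an $n\times2m$ standard Gaussian matrix $\Omega_m$ for each $m\in\{1,4,16,\dots\}$. For $X\in\R^{n\times2m}$, let $\sigma_1\ge\dots\ge\sigma_{2m}$ be the eigenvalues of $(X^TX)^{1/2}$, and let $\rho(X)=(\sum_{i>m}\sigma_i^2)^{1/2}$. This is the distance to the matrices of rank at most $m$, so $\rho$ is $1$-Lipschitz.

Let $K\ge256$ and $T=T(G)>0$. Define $\theta>\lambda_k$ as the unique solution of
\begin{equation}\label{eq:theta}
\sum_{i\le k}(\theta-\lambda_i)_+^2=K^2T^2.
\end{equation}
The deterministic part is $D=b_\theta(G)$, where $b_\theta(x)=\min\{x,(\theta/2-x)_+\}$.

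The random part is indexed by pairs $(t,m)$, where $t\in2^{\mathbb Z}$ and $m$ is a power of $4$ with $m\ge2^{-14}K^2s$. For such a pair put $W=w(G/t)$, $\nu=\|W\|$, $X=W\Omega_m$, and
\begin{align*}
\pi_{t,m}&=\chi\Big(\frac\theta t\Big)\,\chi\Big(\frac{KT}{16t\sqrt m}\Big)\,\zeta\Big(\frac{\nu}{8\sqrt m}\Big)&&\text{(weight)},\\
S_{t,m}&=2t\,\clip\Big(\frac8\nu(XX^T)^{1/2}\Big)&&\text{(tie-breaker)},\\
\varphi_{t,m}&=1-\zeta\Big(\frac{4\rho(X)}{\nu\sqrt m}\Big)&&\text{(alarm)}.
\end{align*}
Call the pair \emph{active} if $\pi_{t,m}>0$. This does not depend on the seed. At most nine pairs are active, and each of them satisfies
\begin{equation}\label{eq:active}
t\asymp\theta,\qquad t\sqrt m\asymp KT,\qquad\nu\ge4\sqrt m,\qquad m\gtrsim K^2s.
\end{equation}
Summing over active pairs, define
\[B_K=D+\sum\pi_{t,m}S_{t,m}\succeq0,\qquad\eta_K=\sum\pi_{t,m}\varphi_{t,m}\in[0,9].\]

\begin{lemma}\label{lem:rank}
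If $\eta_K<1$, then $G-B_K$ has at most $r$ positive eigenvalues.
\end{lemma}

\begin{lemma}\label{lem:size}
For every seed, $\|B_K\|\lesssim KT$. Moreover, $\Prob(\eta_K\ne0)\le9e^{-cK^4s^2}$.
\end{lemma}

\begin{lemma}\label{lem:deriv}
Let $G$ move at unit speed along a line segment of inputs on which $T>0$. For every seed, $B_K$ and $\eta_K$ are locally Lipschitz in time. For every $q\ge1$ and almost every time, their derivatives satisfy
\[\|\dot B_K\|_{L^q}\lesssim H_q(K),\qquad\|\dot\eta_K\|_{L^q}\lesssim\frac{H_q(K)}{KT}.\]
\end{lemma}

\subsection{The Cascade}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $K_j=2^{j+8}K$ for $j\ge0$. Put $B=0$ if $T=0$, and otherwise
\[B=B_{K_0}+\sum_{j\ge0}\eta_{K_j}B_{K_{j+1}}.\]
The procedure is $A(G)=(G-B)_+$.

Since $\nu^2\le n$, \eqref{eq:active} shows that no pair is active once $K_j^2$ exceeds a constant multiple of $n$. So the sum has a bounded number of terms for fixed $n$. Let $j$ be the first index with $\eta_{K_j}<1$. The coefficient of $B_{K_j}$ in $B$ is at least one, so $B\succeq B_{K_j}$. By Lemma \ref{lem:rank}, $A(G)$ has rank at most $r$ for every seed. Thus $A$ is a procedure.

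By (F1) and Lemma \ref{lem:size},
\[\E\|A(G)-G\|\le\E\|B\|\lesssim T\Big(K+\sum_jK_je^{-cK_j^4}\Big)\lesssim KT.\]

For stability, join two inputs by a segment. The rank is constant on its interior, and is at least the rank at either end. So either $T$ vanishes on the whole segment, where $A$ is then the identity, or $T>0$ on the interior. In the second case $B$ is continuous up to the ends, because $\|B\|$ is at most $T$ times a constant depending on $n$ and $K$. By (F1) and Minkowski's integral inequality, it suffices to show $\|\dot B\|_{L^p}\lesssim H_p(K)$ at almost every interior time.

The function $\eta_{K_j}$ is nonnegative, so its derivative, where it exists, is zero whenever $\eta_{K_j}=0$. The Cauchy--Schwarz inequality and Lemmas \ref{lem:size} and \ref{lem:deriv} therefore give
\begin{align*}
\big\|\dot\eta_{K_j}B_{K_{j+1}}+\eta_{K_j}\dot B_{K_{j+1}}\big\|_{L^p}
&\lesssim\Prob(\eta_{K_j}\ne0)^{1/(2p)}\Big(K_jT\|\dot\eta_{K_j}\|_{L^{2p}}+\|\dot B_{K_{j+1}}\|_{L^{2p}}\Big)\\
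&\lesssim e^{-cK_j^4s^2/(2p)}\Big(K_j+\frac{\sqrt{p/s}}{K_j}\Big).
\end{align*}
The $K_j$ grow geometrically, so the sum over $j$ is at most a constant times $(p/s^2)^{1/4}+\sqrt{p/s}\,/K$. This is $\lesssim H_p(K)$, because $H_p(K)\ge2(p/s)^{1/4}$. The remaining term $\dot B_{K_0}$ is bounded by Lemma \ref{lem:deriv}.
\end{proof}

\section{The Accuracy-Stability Trade-off: a Fourth-Root Law}\label{sec:main}
\begin{theorem}[Main theorem]\label{thm:main}
Let $1\le k\le r$, $p\ge1$ and $n\ge r+1+p$. The following hold with absolute implied constants.
\begin{enumerate}
\item Over all procedures,
\[\inf_AL_p(A)\asymp\min\big\{1+(p/s)^{1/4},\ h\big\}.\]
\item For $C_0\le a\le h/2$,
\[\inf_{A:\ \acc(A)\le a}L_p(A)\asymp1+(p/s)^{1/4}+\frac{\sqrt{p/s}}a.\]
\end{enumerate}
Both upper bounds hold for every $n>r$.
\end{theorem}

\begin{proof}
Write $L=L_p(A)\ge1$. By \eqref{eq:basic}, $\acc(A)\le2L$. Either $L>h/4$, or \eqref{eq:product} applies with $a=2L$ and gives $L^2\gtrsim\sqrt{p/s}$. This is the lower bound in part 1. The upper bound follows from Lemma \ref{lem:soft} and from Theorem \ref{thm:upper} with $K=1+(p/s)^{1/4}$.

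In part 2, apply \eqref{eq:product} with $\min\{a,2L\}$ in place of $a$. This gives both $L\gtrsim\sqrt{p/s}\,/a$ and $L^2\gtrsim\sqrt{p/s}$. For the upper bound, use Theorem \ref{thm:upper} with $K=\min\{a/C_0,\ 1+(p/s)^{1/4}\}$.
\end{proof}

The exponent can be read from \eqref{eq:trade}. Discarding a tied eigenspace of dimension $m$ costs $\sqrt{m/s}$, and breaking the tie costs $\sqrt{p/m}$. The hardest ties have $m\asymp\sqrt{ps}$, where the two costs agree. When $\sqrt{ps}$ exceeds $r+1$, the baseline is already optimal up to a constant.

\section{Consequences and an Exact Threshold}\label{sec:consequences}
\subsection{Over-parametrization and Stability}
\citet{yin} argues that extra dimensions do little harm when $\alpha\ge1/2$. Theorem \ref{thm:main} says what they gain. For $n\ge r+1+p$, keeping $L_p$ bounded by a constant requires $s\gtrsim\min\{p,k\}$, and that many spare dimensions suffice. While $s\le p\le(r+1)^2/s$, the optimal stability constant falls only as $s^{-1/4}$.

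\subsection{Typical Seeds and Rare Seeds}
If $L_1(A)\le h/4$, then \eqref{eq:basic} and \eqref{eq:product} give
\[L_1(A)\,L_p(A)\gtrsim\sqrt{p/s}\qquad(1\le p\le n-r-1).\]
Take $r=k$ large and $p\le\min\{k^2,n-k-1\}$. A procedure with bounded $L_1$ then has $L_p\gtrsim\sqrt p$, although another procedure achieves order $p^{1/4}$. So no procedure is within an absolute constant of the optimum for all moments at once. The rate $\sqrt p$ is that of Gaussian moments, and Theorem \ref{thm:upper} with $K=1$ attains it.

\subsection{Almost Sure Accuracy: the Exact Price of a Finite Moment}
So far accuracy has been an expectation over the seed. Let $\acc_\infty(A)$ be the least $a$ such that, for every $G$, $\|A(G)-G\|\le aT(G)$ almost surely. The truncated SVD has $\acc_\infty=1$. If we ask only that $L_p$ be finite, the optimal factor can be found exactly, for every vocabulary size.

\begin{theorem}\label{thm:stairs}
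Let $r=k<n$ and $1\le p<\infty$. Put $d_j=j(j+1)/2-1$, and let $\mu$ be the largest integer $j\le k+1$ with $d_j\le p$. Then
\[\inf\{\acc_\infty(A):L_p(A)<\infty\}=\sqrt\mu.\]
\end{theorem}

The factor is $1$ for $p<2$ and $\sqrt2$ for $2\le p<5$. It steps up again at $p=5,9,14,\dots$ until it reaches $\sqrt{k+1}$. In particular, no randomization of the truncated SVD with $\acc_\infty<\sqrt2$ is Lipschitz in mean square. The number $d_j$ is the codimension of a $j$-fold eigenvalue crossing \citep{vnw}. The proof is in the appendix.

\section{Conclusion}
We determined the best forward stability of dimensionality reduction under the PIP distance, up to absolute constants, as a function of the moment, the target dimensionality and the over-parametrization. The lower bound in this law needs $n\ge r+1+p$, and we leave the order for smaller vocabularies open. We also leave open the sharp trade-off for expected loss factors below $C_0$ or between $h/2$ and $h$. Our bounds are for worst-case inputs, so they are consistent with the stability observed on particular corpora. We have not tried to make the constants in the construction practical.

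\section{Appendix}
\subsection{Proof of Lemma \ref{lem:tie}}
\begin{proof}
The spread is at most one, so we may assume $m\le p$. Put $d=N-m\ge p$. Let $v_1,\dots,v_m$ be the columns of $V$, and let $F=V^T\Phi(VV^T)V$.

\emph{Step 1: one entry controls the spread.} Let $F_0$ be a fixed symmetric $m\times m$ matrix with spread $\delta$, and let $(x,y)$ be a uniformly random orthonormal pair in $\R^m$. Adding a multiple of $I$ does not change $x^TF_0y$, so assume that the extreme eigenvalues are $\pm\delta/2$, with orthonormal eigenvectors $u_\pm$. The pair $x_0=(u_++u_-)/\sqrt2$, $y_0=(u_+-u_-)/\sqrt2$ has $x_0^TF_0y_0=\delta/2$. Hence $x^TF_0y\ge\delta/4$ whenever $|x-x_0|+|y-y_0|\le1/2$.

In the norm $|x|+|y|$, the volume bound gives a $1/2$-net of the orthonormal pairs with at most $9^{2m}$ points. The group $O(m)$ acts transitively on these pairs by isometries. So every ball of radius $1/2$ centered at a pair has probability at least $9^{-2m}$, and $\|x^TF_0y\|_{L^m}\ge\delta/324$.

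Multiplying $V$ on the right by an independent uniform element of $O(m)$ changes neither its law nor $VV^T$. It follows that
\[\E\spr(F)\le\|\spr(F)\|_{L^m}\le324\,\|F_{12}\|_{L^m}.\]

\emph{Step 2: rotating one column.} Condition on $v_2,\dots,v_m$. Then $v=v_1$ is uniform on the unit sphere of a $(d+1)$-dimensional space. Put
\[f(v)=F_{12}=v^T\Phi\Big(vv^T+\sum_{i\ge2}v_iv_i^T\Big)v_2.\]
For every seed, $f$ is odd and bounded by one. Since $\|vv^T-v'v'^T\|\le\sqrt2|v-v'|$,
\[\|f(v)-f(v')\|_{L^p}\le3\ell|v-v'|\qquad\text{for fixed }v,v'.\]
We may assume that $f$ is smooth for every seed. Indeed, averaging $f(Rv)$ against a smooth probability density on $R\in SO(d+1)$ gives a smooth odd function that obeys the same inequality. As the density concentrates at the identity, this function converges to $f$ in $L^p$, uniformly in $v$.

By Fatou's lemma, $\|\langle\nabla f(v),e\rangle\|_{L^p}\le3\ell$ for every fixed $v$ and unit tangent vector $e$. Now let $v$ be uniform, and let $e$ be uniform among the unit tangent vectors at $v$. Norms from here on are over the seed, $v$ and $e$. Conditioning on the seed and $v$ gives
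\[\|\langle\nabla f(v),e\rangle\|_{L^q}=\gamma_q\|\nabla f(v)\|_{L^q},\]
where $\gamma_q$ is the $L^q$ norm of one coordinate of a uniform unit vector in $\R^d$. For a standard Gaussian vector $g\in\R^d$, independence of its length and direction gives $\gamma_q=\|g_1\|_{L^q}/\|g\|_{L^q}\asymp\sqrt{q/d}$ for $1\le q\le d$. Hence
\[\|\langle\nabla f(v),e\rangle\|_{L^m}\le3\ell\,\gamma_m/\gamma_p\lesssim\ell\sqrt{m/p}.\]

Finally, let $v_\tau=v\cos\tau+e\sin\tau$. For each $\tau$, the pair $(v_\tau,\dot v_\tau)$ has the law of $(v,e)$. Since $f$ is odd,
\[2f(v)=-\int_0^\pi\langle\nabla f(v_\tau),\dot v_\tau\rangle\,d\tau.\]
Minkowski's inequality gives $\|f(v)\|_{L^m}\lesssim\ell\sqrt{m/p}$, uniformly in $v_2,\dots,v_m$. Step 1 completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rank}}
\begin{proof}
The matrix $G-D$ commutes with $G$ and satisfies $0\preceq G-D\preceq G$. It vanishes on the eigenvectors of $G$ with eigenvalue at most $\theta/4$. If $\lambda_{r+1}\le\theta/4$, it has rank at most $r$, and we are done because $B_K\succeq D$.

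Suppose $\lambda_{r+1}>\theta/4$, so that $T^2\ge s\theta^2/16$. Choose $t\in2^{\mathbb Z}$ and $m\in4^{\mathbb Z}$ with
\[\frac t2\le\theta\le t,\qquad\frac{K^2T^2}{256t^2}\le m\le\frac{K^2T^2}{64t^2}.\]
Then $m\ge2^{-14}K^2s\ge1$, so $(t,m)$ is one of our pairs, and both factors $\chi$ in its weight equal one. Each term in \eqref{eq:theta} is at most $\theta^2$. So at least $K^2T^2/\theta^2\ge64m$ of the eigenvalues $\lambda_1,\dots,\lambda_k$ are below $\theta$. They lie in $(\theta/4,\theta)\subset(t/8,t)$, where $w(\cdot/t)=1$. Hence $\nu^2\ge64m$ and $\pi_{t,m}=1$.

Since $\eta_K<1$, we have $\varphi_{t,m}<1$, that is, $\rho(X)>\nu\sqrt m/8$. As $\rho(X)^2\le m\sigma_m^2$, this gives $\sigma_m>\nu/8$. So $S=S_{t,m}$ acts as multiplication by $2t$ on an $m$-dimensional subspace $U$. The range of $S$ is contained in the range of $W$, which is spanned by the eigenvectors of $G$ with eigenvalues in $(t/16,2t)$.

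Let $Z$ be spanned by the eigenvectors of $G$ with eigenvalues at most $t/16$. Then $Z\perp U$, and both $G-D$ and $S$ vanish on $Z$. For $u\in U$ we have $u^T(G-D)u\le2t|u|^2=u^TSu$. So the quadratic form of $G-D-S$ is nonpositive on $U\oplus Z$.

At most $k+256T^2/t^2$ eigenvalues exceed $t/16$, and $256T^2/t^2\le m$ because $K\ge256$. Therefore $\dim(U\oplus Z)\ge n-k$. Since $B_K\succeq D+S$, the matrix $G-B_K$ has at most $k\le r$ positive eigenvalues.
\end{proof}

\subsection{Proof of Lemma \ref{lem:size}}
\begin{proof}
By \eqref{eq:theta} and the definition of $T$,
\begin{equation}\label{eq:counts}
\#\{i\le k:\lambda_i\le\theta/2\}\le\frac{4K^2T^2}{\theta^2},\qquad\#\{i>k:\lambda_i\ge\theta/4\}\le\frac{16T^2}{\theta^2}.
\end{equation}
For $x\ge0$ we have $0\le b_\theta(x)\le\min\{x,\theta/4\}$, and $b_\theta(x)=0$ for $x\ge\theta/2$. So $\|D\|^2\le T^2+K^2T^2/4$. Each active $S_{t,m}$ has rank at most $2m$, so $\|S_{t,m}\|\le2t\sqrt{2m}\lesssim KT$ by \eqref{eq:active}. This proves the first claim.

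Fix an active pair. The matrix $X^TX$ has mean $\nu^2I_{2m}$. Its diagonal entries have variance $2\tr W^4$ and its other entries have variance $\tr W^4$, where $\tr W^4\le\nu^2$. Thus
\[\E\sum_{i\le2m}(\sigma_i-\nu)^2\le\nu^{-2}\,\E\|X^TX-\nu^2I\|^2\le4m^2+2m\le6m^2.\]
By the triangle inequality and $\nu\ge4\sqrt m$,
\[\E\rho(X)\ge\nu\sqrt m-\sqrt6\,m\ge\tfrac38\nu\sqrt m.\]
The map $\Omega_m\mapsto\rho(W\Omega_m)$ is $1$-Lipschitz, because $0\preceq W\preceq I$. By (F3),
\[\Prob(\varphi_{t,m}\ne0)=\Prob\big(\rho(X)<\nu\sqrt m/4\big)\le e^{-m\nu^2/128}\le e^{-m^2/8}.\]
A union bound over the active pairs, with $m\gtrsim K^2s$, proves the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deriv}}
\begin{proof}
By (F2), the eigenvalues and $T$ are Lipschitz in time, with $\sum_i\dot\lambda_i^2\le1$ and $|\dot T|\le1$ almost everywhere. The left side of \eqref{eq:theta} is continuously differentiable, with positive derivative in $\theta$. So $\theta$ is locally Lipschitz by the implicit function theorem. Near any given time only finitely many pairs can be active, and $\nu$ is bounded away from zero on the support of each weight. By (F1), $B_K$ and $\eta_K$ are therefore locally Lipschitz for every seed. By Fubini's theorem, at almost every time the derivatives below exist almost surely.

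\emph{The deterministic part.} Put $y_i=(\theta-\lambda_i)_+\in[0,\theta]$ for $i\le k$. Differentiating \eqref{eq:theta} gives $\sum_iy_i(\dot\theta-\dot\lambda_i)=K^2T\dot T$, so $|\dot\theta|\sum_iy_i\le KT+K^2T$. Also $\sum_iy_i\ge K^2T^2/\theta$. Hence
\begin{equation}\label{eq:thetadot}
|\dot\theta|\le2\theta/T.
\end{equation}
The function $b_\theta(x)$ is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $\theta$. It is locally constant in $\theta$ unless $x\in[\theta/4,\theta/2]$. By \eqref{eq:counts}, at most $5K^2T^2/\theta^2$ eigenvalues lie in that interval. So
\[\|\dot D\|\le1+\frac{\sqrt5KT}{2\theta}|\dot\theta|\lesssim K.\]

\emph{The random part.} An inactive pair has $\pi_{t,m}=\dot\pi_{t,m}=0$ and contributes nothing. Fix an active pair and drop its subscripts. Since $w$ is $16$-Lipschitz, $|\dot\nu|\le\|\dot W\|\le16/t$. With \eqref{eq:active} and \eqref{eq:thetadot}, this gives
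\[|\dot\pi|\lesssim\frac{|\dot\theta|}t+\frac{K}{t\sqrt m}+\frac{|\dot\nu|}{\sqrt m}\lesssim\frac1T.\]
The variable $\|\dot X\|=\|\dot W\Omega_m\|$ has mean at most $\sqrt{2m}\,\|\dot W\|$ and is $\|\dot W\|$-Lipschitz in $\Omega_m$. By (F3), $\|\dot X\|_{L^q}\lesssim(\sqrt m+\sqrt q)/t$.

The effect of $X$ on $S$ is bounded by (F1). When only $\nu$ varies, each of the at most $2m$ nonzero eigenvalues of $S$ moves at speed at most $2t|\dot\nu|/\nu$. The alarm varies only while $4\rho(X)\le\nu\sqrt m$. Thus
\[\|\dot S\|\lesssim\frac t\nu\big(\|\dot X\|+\sqrt m\,|\dot\nu|\big),\qquad|\dot\varphi|\lesssim\frac{\|\dot X\|}{\nu\sqrt m}+\frac{|\dot\nu|}\nu.\]
Using \eqref{eq:active} again,
\[\|\dot S\|_{L^q}\lesssim1+\sqrt{q/m},\qquad\|\dot\varphi\|_{L^q}\lesssim\frac{1+\sqrt{q/m}}{KT},\qquad\sqrt{q/m}\lesssim\frac{\sqrt{q/s}}K.\]
Since $\|S\|\lesssim KT$ and $0\le\pi,\varphi\le1$, the product rule bounds the derivatives of $\pi S$ and $\pi\varphi$ in $L^q$ by constant multiples of $H_q(K)$ and $H_q(K)/(KT)$. Summing over at most nine pairs proves the lemma.
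\end{proof}

\subsection{Proof of Theorem \ref{thm:stairs}}
\subsubsection{Lower Bound}
We use the Jacobian proof of the no-retraction theorem \citep[Section 8.1.4]{evans}. That such obstructions persist for Sobolev maps at the critical exponent is classical; see \citet{brezis}.

\begin{proof}
The case $\mu=1$ follows from the optimality of $T(G)$. Let $\mu\ge2$ and $d=d_\mu$, so that $2\le d\le p$. Suppose that $L_p(A)<\infty$ and $a=\acc_\infty(A)<\sqrt\mu$.

Let $\mathcal C$ be the set of $\mu\times\mu$ positive semidefinite matrices of trace one. It is a convex body of dimension $d$, whose relative boundary consists of its singular matrices. For $X\in\mathcal C$ and $\Lambda\ge2$, put $G=\Lambda I_{k+1-\mu}\oplus X\oplus0$. Then $T(G)=\lambda_{\min}(X)\le1/\mu$, so $\|A(G)-G\|\le a/\mu\le1$ almost surely.

Split the leading $(k+1)\times(k+1)$ block of $A(G)$ into blocks $A_{ij}$ of sizes $k+1-\mu$ and $\mu$. This leading block is positive semidefinite and singular, and $A_{11}\succeq(\Lambda-1)I$. So the Schur complement
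\[Y=A_{22}-A_{21}A_{11}^{-1}A_{12}\]
is positive semidefinite and singular. (If $\mu=k+1$, then $Y=A_{22}$.) Its trace is at least $1-a/\sqrt\mu-1/(\Lambda-1)$. Fix $\Lambda$ so large that this number is positive, and set $R(X)=Y/\tr Y$.

The Schur complement is Lipschitz on bounded convex sets on which $A_{11}\succeq I$, and $\tr Y$ is bounded below. So $X\mapsto R(X)$ is Lipschitz into $L^p$, hence into $L^d$. For each $X$, almost surely $R(X)\in\partial\mathcal C$. For $X\in\partial\mathcal C$ we have $A(G)=G$, so $R(X)=X$.

Use a radial bi-Lipschitz map to identify $\mathcal C$ with the unit ball $\mathcal B\subset\R^d$, and extend $R$ by the identity outside $\mathcal B$. The extension is still Lipschitz into $L^d$. The difference quotients of $R-\mathrm{id}$ are then bounded in $L^d$ of the product of the seed space and $\R^d$. Taking weak limits shows that, for almost every seed, $R-\mathrm{id}$ belongs to the Sobolev space $W^{1,d}(\R^d;\R^d)$. It vanishes outside $\mathcal B$.

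For smooth compactly supported $\psi:\R^d\to\R^d$ one has $\int(\det(I+\nabla\psi)-1)=0$. By mollification, this extends to compactly supported $\psi\in W^{1,d}$. Hence $\int_{\mathcal B}\det\nabla R=\operatorname{vol}(\mathcal B)$ for almost every seed. On the other hand, by Fubini's theorem, almost every seed has $|R|=1$ almost everywhere in $\mathcal B$. Differentiating gives $R^T\nabla R=0$, so $\det\nabla R=0$ almost everywhere in $\mathcal B$. This is a contradiction.
\end{proof}

\subsubsection{Upper Bound}
\begin{proof}
If $\mu=k+1$, use Lemma \ref{lem:soft}. Otherwise $\mu\le k$ and $p<d:=d_{\mu+1}$, where $d\ge2$. Below, $C_n$ denotes constants depending only on $n$.

For a symmetric matrix $X$, put $x_0=\lambda_{k+1}(X)$, $x_1=\lambda_{k+1-\mu}(X)$ and $g(X)=x_1-x_0$. When $g(X)>0$, let $\Psi(X)$ be the result of applying
\[\psi(x)=x_1\clip\Big(\frac{x-x_0}{x_1-x_0}\Big)+(x-x_1)_+\]
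to $X$. This function vanishes for $x\le x_0$ and equals $x$ for $x\ge x_1$. In between, $|x-\psi(x)|\le|x_0|$. So $\Psi(X)$ has rank at most $k$, and
\[\|X-\Psi(X)\|^2\le(\mu-1)x_0^2+\sum_{i>k}\lambda_i(X)^2\le\mu\sum_{i>k}\lambda_i(X)^2.\]
By (F1) and (F2), the local Lipschitz constant of $\Psi$ at $X$ is at most $C_n(1+|x_0|/g(X))$. Put $\Psi(X)=0$ when $g(X)=0$.

Fix $0<\varepsilon\le1$. Let the seed $\Xi$ be uniform in the Frobenius unit ball of symmetric matrices. Define $A(G)=G$ if $T=0$, and otherwise
\[A(G)=\Psi(X)_+,\qquad X=G+\varepsilon T\,\Xi.\]

The symmetric matrices with an eigenvalue of multiplicity at least $\mu+1$ form a real algebraic cone $\Sigma$ of codimension $d$ \citep{vnw}. The distance from $X$ to $\Sigma$ is at most $\sqrt n\,g(X)$. We use the following theorem of \citet{wongkew}. For a real algebraic set of codimension $d$ and $0<\delta\le1$, the points of any unit ball that lie within $\delta$ of the set have volume at most $C'\delta^d$. Here $C'$ depends only on the ambient dimension and the degrees of the defining polynomials. After rescaling by $\varepsilon T$, this gives
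\begin{equation}\label{eq:tube}
\Prob\big(g(X)\le\delta\varepsilon T\big)\le C_n\delta^d\qquad\text{for all }\delta>0\text{ and all }G\text{ with }T>0.
\end{equation}
In particular $g(X)>0$ almost surely. By (F1) and (F2), $\acc_\infty(A)\le(1+\varepsilon)\sqrt\mu+\varepsilon$ and $|x_0|\le2T$.

Let $G$ move at unit speed along a compact segment on which $T>0$. Then $X$ moves at speed at most $2$. Apply \eqref{eq:tube} at the $O(1/\delta)$ points of a $\delta$-net of times and let $\delta\to0$. Since $d\ge2$, almost surely $g(X)>0$ along the whole segment. So $A(G)$ is almost surely Lipschitz in time, with speed at most $C_n(1+T/g(X))$. By \eqref{eq:tube} and $p<d$, the $L^p$ norm of this speed is bounded in terms of $n,p,\varepsilon$ only. Minkowski's inequality gives the Lipschitz bound on such segments.

As in the proof of Theorem \ref{thm:upper}, any other segment has $T=0$ either throughout or only at its ends. The first case is trivial. The second follows by taking limits, since $\|A(G)-G\|_{L^p}\le\acc_\infty(A)\,T(G)$. Thus $L_p(A)<\infty$, and letting $\varepsilon\to0$ completes the proof.
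\end{proof}

\end{document}
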